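# Minimax estimation of the extremal coefficient with unknown margins when sites polynomially outnumber observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremal coefficient $\theta$ of $d$ sites is their effective number of independent extremes. Its usual estimator, built on $k$ extremes out of $n$ observations, cannot exceed $n/k$. This led Boulin, Di Bernardino, Laloë and Toulemonde to ask how tail dependence can be estimated when $d>n$. We study independent observations with unknown continuous margins, whose copula agrees with an extreme value copula above the level $e^{-k/n}$. If $d\ge n^{1+\gamma}$ for a fixed $\gamma>0$, and $K\ge2$, the minimax relative error (truncated at one) over all such laws with $\theta\le K$ has exact order
$$1\wedge\sqrt{\frac{\ln d}{k}+\frac{K\ln d}{n\ln n}}.$$
An explicit rank-based estimator attains this rate without knowing $K$. In the same range of dimensions, and for large $n$, we also show that saturation affects every method: no test separates a certain copula with $\theta$ of order at most $1+n\ln n/\ln d$ from another whose coefficient is larger by a power of $d$. Both results carry over to the Sum of Extremal COefficients of two regions.

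**Keywords:** Extremal coefficient, Extremes, High dimensional models, Minimax rates, Ranks.

## Introduction

The damage caused by extreme weather depends on how many places are affected at once. For a region with $d$ sites, this is summarised by the extremal coefficient $\theta\in[1,d]$: the region stays below a high marginal quantile as often as $\theta$ independent sites would. Boulin et al. (2023a) use differences of such coefficients, the Sum of Extremal COefficients (SECO), to divide Europe into regions with asymptotically independent compound extremes. Their dataset has more pixels than days. They observe that the empirical extremal coefficient is bounded by $n/k$, and that the madogram estimator has a similar bound. They single out estimation in this regime as a major issue, and illustrate it with $d=n^{1.25}$.

Their bounds concern two particular estimators. They leave open whether the data contain more information, and how much. This paper answers both questions when $d\ge n^{1+\gamma}$.

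**Considered model.** Observations are independent and identically distributed, with unknown continuous margins. The extreme value approximation is taken to be exact above the marginal level $e^{-k/n}$, so for about $k$ observations per site. No smoothness, sparsity or parametric form is imposed on the dependence. The margins are the source of the difficulty. For a max-stable law with known margins, the maximum over the standardised sites estimates $\theta$ with relative error of order $n^{-1/2}$ in every dimension (see Schlather and Tawn, 2003).

**Related literature.** In fixed dimension, the empirical stable tail dependence function is well understood (Drees and Huang, 1998; Einmahl et al., 2012). Zhang et al. (2023) give minimax results for spectral measures. In growing dimension, the deviation bound of Goix et al. (2015) contains a factor $d/\sqrt k$, and so does the remainder in the linearisation of Bücher et al. (2026). The latter paper and Engelke et al. (2021) reach exponentially large dimensions by treating many low-dimensional margins simultaneously. For the coefficient of the whole vector, Boulin et al. (2023b, Proposition 2) prove concentration of the multivariate madogram of $k$ block maxima, under mixing. The map from the madogram to $\theta$ has derivative $(1+\theta)^2$, so this gives a relative error of order $\theta\sqrt{\ln d/k}$. We know of no earlier result that determines the best possible dependence on $\theta$ and $d$.

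**Proposed methodology.** Our estimator takes the logarithm of the fraction of days on which no site is extreme, as in the diagnostic $\chi(u)$ of Coles et al. (1999). It does so at a level where such days can be polynomially rare, which gains the factor $\ln n$. A second level removes the resulting variance, in the spirit of multilevel Monte Carlo (Giles, 2008).

The lower bound uses conditionally independent sites (Mai and Scherer, 2014) and priors with matching moments (Lepski et al., 1999; Raskhodnikova et al., 2009; Cai and Low, 2011). The new step is to distort the extreme tail of a small random fraction of the margins. These sites then hide the part of each storm that distinguishes the two values of $\theta$.

**Structure of the paper.** Section 1 defines the model and the estimator. Section 2 states the results, and Section 3 discusses their scope. The upper bound is proved in Appendix A and the lower bounds in Appendices B and C.

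## 1 An estimator for large extremal coefficients

### 1.1 A model for the largest observations

Let $\mathbf Z_1,\dots,\mathbf Z_n$, called days, be independent copies of $\mathbf Z=(Z^{(1)},\dots,Z^{(d)})$, with $n,d\ge2$. The margins $F^{(j)}$ are continuous, so $X^{(j)}=-\ln F^{(j)}(Z^{(j)})$ is standard exponential.

**Definition 1.** For $1\le k\le n$, the class $\mathcal P(k,K)$ consists of the laws of $\mathbf Z$ for which
$$\mathbb P\{X^{(j)}>x^{(j)}\text{ for all }j\}=e^{-L(\mathbf x)},\qquad \mathbf x\in[0,k/n]^d,\tag{1}$$
where $L$ is a stable tail dependence function with $\theta:=L(1,\dots,1)\le K$.

The copula of $\mathbf Z$ is an extreme value copula when (1) holds on all of $[0,\infty)^d$. We study the minimax risk
$$\mathcal R(n,k,d,K)=\inf_{\hat\theta}\ \sup_{\mathcal P(k,K)}\mathbb E\big[1\wedge|\hat\theta/\theta-1|\big],$$
where the infimum is over all estimators, rank-based or not.

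### 1.2 Counting calm days at two levels

Split the sample into four parts of size $N=\lfloor n/4\rfloor$. Choose a training part, a test part, an integer $b\ge1$, and an odd integer $m\le N/b$. Cut the first $bm$ training days into $m$ blocks of length $b$. Let $T^{(j)}$ be the median of the $m$ block maxima at site $j$.

A test day $i$ is *calm* if $Z_i^{(j)}\le T^{(j)}$ for every $j$. With $\hat p(b,m)$ the fraction of calm test days, put
$$\hat\theta(b,m)=-b\log_2\hat p(b,m).$$
Write $m(b)$ for the largest odd integer not exceeding $N/b$.

**Algorithm (CALM).**

1. Use parts 1 and 2. Among $b=2^l\lceil 2n/k\rceil\le N$, $l=0,1,\dots$, take the smallest with $\hat p(b,m(b))\ge n^{-1/5}$. Set $\tilde\theta=1\vee\hat\theta(b,m(b))$.
2. Set $b_1=\lceil\max\{2n/k,\ 40\tilde\theta/\ln n\}\rceil$. Set $b_0=b_1\vee\lceil\tilde\theta\rceil$ if $\tilde\theta\ln(nd)\le\sqrt n$, and $b_0=b_1$ otherwise. Let $m_0=m(b_0)$ and $m_1=m(b_1)$.
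3. Using parts 3 and 4, return
$$\hat\theta=\hat\theta(b_0,m_0)+\big\{\hat\theta(b_1,m_1)-\hat\theta(b_1,m_0)\big\}.\tag{2}$$

If a step is undefined, return $1$.

The output depends on the data only through the ranks. In (2), the thresholds of $\hat\theta(b_1,m_1)$ are accurate, but calm days may be scarce. Subtracting $\hat\theta(b_1,m_0)$ cancels most of the counting noise. The error that this subtraction brings in through its own thresholds has, by max-stability, the same law as that of $\hat\theta(b_0,m_0)$. Both errors are concentrated, so they nearly cancel as well.

## 2 The limits of tail dependence estimation in high dimension

### 2.1 Results

**Theorem 1.** There is a universal constant $C$ such that, for all $n,d\ge2$, $1\le k\le n$ and every law satisfying (1), Algorithm (CALM) satisfies
$$\mathbb E\big[1\wedge|\hat\theta/\theta-1|\big]\le C\sqrt{\frac{\ln(nd)}{k}+\frac{\theta\ln(nd)}{n\ln n}}.$$

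Thus the bound keeps the same order up to $\theta=(n/k)\ln n$, beyond the range of the classical estimator. It cannot be improved in high dimension.

**Theorem 2.** Let $\gamma\in(0,1]$. There are $c_\gamma>0$ and a universal $C$ such that, for all $n\ge2$, $1\le k\le n$, $d\ge n^{1+\gamma}$ and $K\ge2$,
$$c_\gamma\,r_*\le\mathcal R(n,k,d,K)\le C\,r_*,\qquad r_*=1\wedge\sqrt{\frac{\ln d}{k}+\frac{K\ln d}{n\ln n}}.$$
For $k=n$, the same holds over the subclass of extreme value copulas.

For $d\ge n^{1+\gamma}$, uniformly consistent estimation is therefore possible if and only if
$$\ln d=o(k)\qquad\text{and}\qquad K=o\Big(\frac{n\ln n}{\ln d}\Big).$$
The limit on $\theta$ does not involve $k$. For $d=n^{1.25}$, or any fixed power of $n$ above one, the rate is $1\wedge\sqrt{\ln n/k+K/n}$.

Beyond this limit, even the order of magnitude of $\theta$ can be lost. Call two copulas *indistinguishable* if, for every test based on $n$ observations, the two error probabilities, each maximised over continuous margins, sum to at least $1/2$.

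**Theorem 3.** Let $\gamma\in(0,1]$. There are $n_\gamma$ and $C_\gamma$ such that, for $n\ge n_\gamma$ and $d\ge n^{1+\gamma}$, there exist two indistinguishable exchangeable extreme value copulas whose coefficients satisfy
$$\theta_0\le C_\gamma\Big(1+\frac{n\ln n}{\ln d}\Big),\qquad\theta_1\ge d^{\gamma/60}\,\theta_0 .$$

### 2.2 Consequences for the SECO

For two regions $A$ and $B$ with joint coefficient $\theta$, let $\mathrm{SECO}=\theta(A)+\theta(B)-\theta$. Boulin et al. (2023a) measure similarity by the normalised version $\Theta=\mathrm{SECO}/\min\{\theta(A),\theta(B)\}\in[0,1]$.

**Corollary 1.** Let $A$ and $B$ contain $2d$ variables each, with $d\ge n^{1+\gamma}$ and $\gamma\in(0,1]$.

(i) For $K\ge2$, the minimax risk over $\mathcal P(k,K)$ for the loss $1\wedge(|\widehat{\mathrm{SECO}}-\mathrm{SECO}|/\theta)$ is of order $r_*$, with constants depending only on $\gamma$.

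(ii) For $n\ge n_\gamma$, there are two indistinguishable extreme value copulas, one with $\Theta\le d^{-\gamma/120}$ and one with $\Theta\ge1-2d^{-\gamma/120}$.

*Proof.* For the upper bound in (i), apply Theorem 1 to $A$, $B$ and their union. For the lower bound, repeat one $d$-dimensional vector four times, so that $\mathrm{SECO}=\theta$, and apply Theorem 2.

For (ii), let $\mathbf Z$ have one of the copulas of Theorem 3, and put $q=\lceil\sqrt{\theta_0\theta_1}\rceil\le d$. Take the regions $(\mathbf Z,\mathbf U)$ and $(\mathbf Z,\mathbf U')$. Here $\mathbf Z,\mathbf U,\mathbf U'$ are independent, and each of $\mathbf U,\mathbf U'$ consists of $q$ independent uniform variables, repeated to fill $d$ coordinates. Then $\Theta=\theta_a/(\theta_a+q)$ for $a=0,1$, which gives the two bounds. The added variables carry no information on $a$. ∎

## 3 Conclusion and perspectives

In model (1) with $d\ge n^{1+\gamma}$, the accuracy with which an extremal coefficient can be estimated is now known up to constants. The ceiling $n/k$ belongs to the classical estimator. The intrinsic limit is $n\ln n/\ln d$, and it comes from the unknown margins.

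The lower bounds hold in every larger model, including models of mixing sequences in a max-domain of attraction. The upper bound uses independence and the exact identity (1). Extending it to serial dependence and to a second-order bias remains to be done. We have not optimised constants, and we do not claim optimality when $d\le n^{1+o(1)}$.

## Appendix A Accuracy of the estimator

In this appendix, $C$ denotes universal constants. Put
$$D=\ln(nd),\qquad r^2=\frac Dk+\frac{\theta D}{n\ln n},\qquad\lambda(b)=\frac{\theta\ln2}{b}.$$
The loss is at most one, so we may assume that $r$ is below a small universal constant. Since $r^2\ge(\ln n)/n$, the sample size is then large and $n^{-1/2}\le r$.

Until the last step, we assume that (1) holds on all of $[0,\infty)^d$. The function $L$ is nondecreasing, homogeneous and subadditive, so
$$|L(\mathbf x)-L(\mathbf x')|\le\theta\|\mathbf x-\mathbf x'\|_\infty.\tag{3}$$

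Define $\mathbf V(b,m)$ by $V^{(j)}=-b\log_2F^{(j)}(T^{(j)})$. The componentwise minimum of $b$ copies of $\mathbf X$ has the law of $\mathbf X/b$. Hence $\mathbf V(b,m)$ is distributed as the componentwise median of $m$ independent copies of $\mathbf X/\ln2$. In particular, **its law does not depend on $b$**. Given the training part, a test day is calm with probability
$$p=2^{-L(\mathbf V)/b}.$$

**Lemma 1.** Let $m\le n$ be odd, with $\delta_m:=5\sqrt{D/m}\le1/10$. Then:

(i) $\mathbb P\{\|\mathbf V-\mathbf 1\|_\infty>\delta_m\}\le n^{-2}$.

(ii) If $\mu$ is a median of $L(\mathbf V)$, then $\mathbb E[1\wedge(|L(\mathbf V)-\mu|/\theta)]\le C(m^{-1/2}+D/m)$.

*Proof.* For $\delta\le1$, the numbers $2^{-1\pm\delta}$ differ from $1/2$ by at least $\delta/4$. Hoeffding's inequality and a union bound give $\mathbb P\{\|\mathbf V-\mathbf1\|_\infty>\delta\}\le2d\,e^{-m\delta^2/8}$, which proves (i).

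For (ii), view $\mathbf V$ as a function of $m$ independent rows. Let $S$ be the least number of rows that must be changed to enter the closed set $\{L(\mathbf V)\le\mu\}$. Changing one row changes $S$ by at most one. The Efron–Stein inequality (Boucheron et al., 2013, Chapter 3) therefore gives $\operatorname{Var}S\le m/2$. As $\mathbb P\{S=0\}\ge1/2$, we obtain $\mathbb ES\le\sqrt m$.

The spacings of a standard exponential sample are independent exponentials. Within $m/4$ ranks of the median, their means are at most $4/m$. A sum of $s$ standard exponentials exceeds $2s+8D$ with probability at most $2^se^{-s-4D}\le e^{-4D}$. So, with probability at least $1-n^{-3}$, for every column and every $s\le m/4$, the order statistics $s$ ranks away from the median are within $C(s+D)/m$ of it.

Changing $s$ rows leaves each median between these two order statistics. On the event just described, if $S\le m/4$, inequality (3) gives
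$$L(\mathbf V)\le\mu+C\theta(S+D)/m.$$
Also $\mathbb P\{S>m/4\}\le4/\sqrt m$. This bounds the positive part of $L(\mathbf V)-\mu$. The same argument with $\{L(\mathbf V)\ge\mu\}$ bounds the negative part. ∎

Write $\eta(b,m)=\{\hat\theta(b,m)-L(\mathbf V(b,m))\}/\theta$ for the counting error. An undefined error counts as loss one.

**Lemma 2.** Let $\lambda=\lambda(b)\le(\ln n)/20$. Condition on a training part for which $\mathbf V(b,m)$ and $\mathbf V(b,m')$ are within $\delta\le1/10$ of $\mathbf 1$ in supremum norm. Then
$$\mathbb E[1\wedge|\eta(b,m)|]\le C\sqrt{\frac{e^{2\lambda}}{n\lambda}}+\frac C{\sqrt n},$$
$$\mathbb E[1\wedge|\eta(b,m)-\eta(b,m')|]\le C\sqrt{\frac{\delta e^{4\lambda}}{n\lambda}}+\frac C{\sqrt n}.$$

*Proof.* Let $A,A'$ be the two events that a given test day is calm, with probabilities $p,p'\ge e^{-2\lambda}$. Put $\Delta=\hat p/p-1$ and define $\Delta'$ likewise. Then $\eta(b,m)=-\ln(1+\Delta)/\lambda$, and
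$$\mathbb E\Delta^2=\frac{1-p}{Np}\le\frac{2\lambda e^{2\lambda}}N,\qquad\mathbb E(\Delta-\Delta')^2=\frac{\mathbb P(A\triangle A')}{Npp'}.$$
Both events lie between the calm events for $\mathbf V=(1+\delta)\mathbf1$ and $\mathbf V=(1-\delta)\mathbf1$. Hence
$$\mathbb P(A\triangle A')\le e^{-\lambda(1-\delta)}-e^{-\lambda(1+\delta)}\le2\lambda\delta.$$
By Chebyshev's inequality, $|\Delta|\vee|\Delta'|\le1/2$ except with probability at most $8e^{2\lambda}/N\le Cn^{-9/10}$. The function $\ln(1+x)$ is $2$-Lipschitz on $[-1/2,1/2]$, and both bounds follow. ∎

### Proof of Theorem 1

We use the following observation repeatedly. If $b\le C(n/k+\theta/\ln n)=Cnr^2/D$, then $m(b)\ge n/(10b)$ and $\delta_{m(b)}\le C'r\le1/10$.

*Step 1: the pilot.* Let $b^*$ be the smallest number $2^l\lceil2n/k\rceil$ with $\lambda(b^*)\le(\ln n)/10$. The observation applies to all candidates $b\le b^*$, and there are at most $\log_2n$ of them. We claim that, except with probability $Cr$, they all satisfy
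$$\|\mathbf V-\mathbf1\|_\infty\le\tfrac1{10},\qquad|\hat p-p|\le\tfrac1{10}\min\{n^{-1/5},1-p\}.\tag{4}$$
The first inequality follows from Lemma 1(i). Given it, $p/(1-p)\le1/|\ln p|\le Cb$. By Chebyshev's inequality, the second then fails with probability at most $C(n^{-3/5}+b/n)$. Summing over the candidates proves the claim.

Suppose that (4) holds. At $b^*$ we have $p\ge n^{-0.11}$, so the search stops at some $b\le b^*$. There $\hat p\ge n^{-1/5}$, which gives $|\hat p-p|\le\min\{p,1-p\}/9$. Therefore
$$|\ln\hat p-\ln p|\le\tfrac18\min\{1,(1-p)/p\}\le\tfrac14|\ln p|.$$
Together with (3), this yields $\theta/2\le\tilde\theta\le2\theta$.

From now on, condition on such a pilot, which is independent of parts 3 and 4. Then $\lambda_1:=\lambda(b_1)\le(\ln n)/20$ and $\delta_{m_1}\le Cr$. By Lemma 1(i) and (3),
$$\mathbb E\big[1\wedge|L(\mathbf V(b_1,m_1))/\theta-1|\big]\le Cr.\tag{5}$$

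*Step 2: the case $b_0=b_1$.* Here $\hat\theta=\hat\theta(b_1,m_1)$. By (5) and Lemma 2, it suffices to show that $e^{2\lambda_1}/(n\lambda_1)\le Cr^2$.

If $\lambda_1\le2$, the left side is at most $Cb_1/n\le Cr^2$. If $\lambda_1>2$, then $b_1<\theta/2\le\tilde\theta$, so the equality $b_0=b_1$ forces $\tilde\theta D>\sqrt n$. Then $r^2\ge1/(2\sqrt n\ln n)$, while the left side is at most $n^{-9/10}$.

*Step 3: the case $b_0>b_1$.* Here $b_0=\lceil\tilde\theta\rceil$ and $\theta D\le2\sqrt n$. Consequently
$$\tfrac16\le\lambda(b_0)\le2\wedge\lambda_1,\qquad m_0\ge\frac n{C\theta},\qquad\delta_{m_1}\le\delta_{m_0}\le Cn^{-1/4}.$$
Decompose the error as
$$\frac{\hat\theta}\theta-1=\Big\{\frac{L(\mathbf V(b_1,m_1))}\theta-1\Big\}+\frac{L(\mathbf V(b_0,m_0))-L(\mathbf V(b_1,m_0))}\theta+\eta(b_0,m_0)+\{\eta(b_1,m_1)-\eta(b_1,m_0)\}.$$
The function $1\wedge|x|$ is subadditive, so we treat the four terms separately.

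The first is bounded by (5). The two vectors in the second have the same law, so Lemma 1(ii) applies to both with the same $\mu$. Their contribution is at most
$$C\big(\sqrt{\theta/n}+\theta D/n\big)\le Cr,$$
because $D\ge\ln n$ and $\theta D/n\le r\sqrt{\theta D\ln n/n}$. By Lemmas 1(i) and 2, the third term contributes at most $Cn^{-1/2}$. The fourth contributes at most $C(n^{-1/4}n^{1/5}/n)^{1/2}+Cn^{-1/2}\le Cr$.

*Step 4: the general model.* Condition (1) determines the law of $(X^{(j)}\wedge(k/n))_{j\le d}$. We can thus couple the sample with one having the extreme value copula of $L$, so that these censored vectors coincide.

For the latter sample, except with probability $Cr$, every threshold used above satisfies $-\ln F^{(j)}(T^{(j)})\le1.1\ln2/b<k/n$. On that event the two samples have the same calm days at every step, and the algorithm returns the same value. ∎

## Appendix B Hiding extremes behind unknown margins

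Fix $\gamma\in(0,1]$ and let $d\ge n^{1+\gamma}$, so that $n\le d^{1-\gamma/2}$. Terms $o(1)$ refer to $n\to\infty$ for fixed $\gamma$, uniformly in the other parameters. Put
$$\rho=d^{\gamma/50},\qquad R=\rho^2,\qquad M=\lceil250/\gamma\rceil,\qquad\Lambda=50\ln n,\qquad y_0=\ln\Lambda.$$

### B.1 A family of exchangeable copulas

Let $\kappa(v)=(\max\{v,0\}\wedge1)^{1+\gamma}$. The family has three parameters:

- a number $p\in[1/d,1]$;
- a bounded probability density $\psi$ supported in $[-1-\ln\rho,0]$;
- a law $\pi$ on $[0,M\rho]$.

Each day, storms occur at the points $u_1<u_2<\dots$ of a Poisson process with intensity $e^u\,du$ on $\mathbb R$. They carry independent marks $\xi_s\sim\pi$. Set
$$h(y)=p\sum_s\kappa(y-u_s),\qquad f(y)=\frac1d\sum_s\xi_s\,\psi(y-u_s).$$
Given the storms and marks, the sites receive independent Poisson processes of hits with intensity $h+f$. Let $Y^{(j)}$ be the lowest hit at site $j$. The term $h$ describes the bodies of the storms. The term $f$ adds a few hits that are more extreme than the corresponding body.

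Let $\bar\kappa,\bar\psi$ be the primitives of $\kappa,\psi$ that vanish at $-\infty$, and put $G_\xi=p\bar\kappa+\xi\bar\psi/d$. The Laplace functional of the storm process gives
$$\mathbb P\{Y^{(j)}>y^{(j)}\text{ for all }j\}=\exp\Big(-\int e^u\,\mathbb E_\pi\big[1-e^{-\sum_jG_\xi(y^{(j)}-u)}\big]\,du\Big).$$
Adding $t$ to every $y^{(j)}$ multiplies the exponent by $e^t$. So $-\mathbf Y$ is exchangeable and max-stable with Gumbel margins. Its extremal coefficient is
$$\theta=\frac{I}{J},\qquad I=\int e^{-v}\,\mathbb E_\pi[1-e^{-dG_\xi(v)}]\,dv,\qquad J=\int e^{-v}\,\mathbb E_\pi[1-e^{-G_\xi(v)}]\,dv.\tag{6}$$
Since $(v-1)_+\le\bar\kappa(v)\le v_+$, we have
$$p/6\le J\le p+eM\rho^2/d.\tag{7}$$

### B.2 Random margins

Let $\tau$ be an increasing, piecewise $C^1$ bijection of $\mathbb R$ with $\tau(y)=y$ for $y\ge y_0+1$. Before sampling, declare each site *distorted*, independently, with probability $1/R$. We observe $-\tau^{-1}(Y_i^{(j)})$ at distorted sites and $-Y_i^{(j)}$ at the others. For each choice of distorted sites, the days are independent, the margins are continuous, and the copula is unchanged. Let $\mathbb Q_\pi$ be the law of the sample, averaged over this choice.

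The map $\tau^{-1}$ turns an intensity $g$ into $\tilde g=\tau'\cdot(g\circ\tau)$. A subscript $i$ refers to day $i$, and we set $0/0=0$.

**Lemma 3.** Let $\pi_0,\pi_1$ have the same moments of orders $0,\dots,M-1$. Suppose that, with probability at least $3/4$, the storm positions satisfy
$$\sum_{i=1}^n\int\frac{(h_i-\tilde h_i)^2}{\tilde h_i}\le\frac{\ln R}4,\tag{8}$$
$$\int\frac{\psi(y-u_{i,s})^2}{\tilde h_i(y)}\,dy\le\frac d{R^5}\qquad\text{for all }i,s.\tag{9}$$
Then, for $n$ large enough depending only on $\gamma$, the total variation distance between $\mathbb Q_{\pi_0}$ and $\mathbb Q_{\pi_1}$ is at most $1/2$.

*Proof.* *Step 1: a more informative experiment.* Reveal all storm positions, whose law does not depend on $\pi$. At every site and day, also reveal all hits below $2\ln d$, after distortion where it applies. The marks and the list of distorted sites remain hidden.

This information determines the sample unless some $Y_i^{(j)}$ exceeds $2\ln d$. By (7), that event has probability at most $nd\,e^{-pd^2/6}=o(1)$. Only storms with $u\le2\ln d+1+\ln\rho$ affect the revealed hits. Their expected total number is $en\rho d^2\le ed^4$.

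Given the positions and marks, the sites are independent with common law
$$Q=(1-R^{-1})P+R^{-1}\tilde P.$$
Here $P$ and $\tilde P$ are the laws of Poisson processes on $\{1,\dots,n\}\times(-\infty,2\ln d]$, with finite intensities $g=(h_i+f_i)_i$ and $\tilde g$. On this space, write $\|a\|_*^2=\int|a|^2/\tilde g$.

*Step 2: comparing the two intensities.* They agree above $y_0+1$. Let $N_i$ count the storms of day $i$ with $u\le y_0+2+\ln\rho$; it is Poisson with mean $e^2\rho\Lambda$. Under (9), whatever the marks,
$$\int_{-\infty}^{y_0+1}\frac{f_i^2}{\tilde h_i}\le\Big(\frac{M\rho N_i}d\Big)^2\frac d{R^5},\qquad\int_{-\infty}^{y_0+1}\tilde f_i\le\frac{M\rho N_i}d.$$
Since $\tilde g=\tilde h+\tilde f$, condition (8) gives
$$\|g-\tilde g\|_*^2\le\tfrac34\ln R+\frac{6M^2\rho^2}d\sum_iN_i^2.$$
The last term has expectation $O(n\rho^4\Lambda^2/d)=o(1)$. So, with probability at least $3/4-o(1)$, the positions satisfy (9) and
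$$\|g-\tilde g\|_*^2\le\ln R\qquad\text{for all marks in }[0,M\rho].\tag{10}$$
Fix such positions.

*Step 3: dependence on one mark.* Fix all marks but one, and call the remaining mark $z$. Denote the site laws by $P_z,\tilde P_z,Q_z$. Let $g$, $\tilde g$ and $\|\cdot\|_*$ now refer to $z=0$. The intensity of $P_z$ is $g+z\phi$, where $\int\phi\le1/d$ and, by (9), $\|\phi\|_*^2\le1/(dR^5)$. We may assume $\phi\ne0$.

We extend these laws to complex $z$. The density of $P_z$ with respect to $\tilde P_0$ at a configuration $\omega$ is
$$H_z(\omega)=\exp\Big(-\int(g+z\phi-\tilde g)\Big)\prod_{x\in\omega}\frac{g+z\phi}{\tilde g}(x).$$
For every complex $z$, the Poisson generating functional gives $\int H_z\,d\tilde P_0=1$ and
$$\int|H_z|^2\,d\tilde P_0=\exp\big(\|g-\tilde g+z\phi\|_*^2\big).$$
Thus $z\mapsto H_z$ is entire with values in $L^2(\tilde P_0)$. By (10), its norm is at most $eR$ on the disc $|z|\le1/\|\phi\|_*$. The Schwarz lemma gives $\|H_z-H_0\|_{L^2(\tilde P_0)}\le2eR|z|\,\|\phi\|_*$ on this disc. Since $Q_0\ge\tilde P_0/R$, for $|z|\le R$ we get
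$$\int\Big|\frac{d(P_z-P_0)}{dQ_0}\Big|^2dQ_0\le R\cdot\frac{4e^2R^4}{dR^5}=\frac{4e^2}d.\tag{11}$$

Below, $\|\cdot\|$ is the total variation norm of a complex measure, and convolution corresponds to superposition of configurations. Let $\nu$ be the measure on one-point configurations with density $\tilde\phi$, so that $\|\nu\|\le1/d$. Define $\tilde P_z=\tilde P_0*\exp_*\{z(\nu-\|\nu\|\delta_\varnothing)\}$. This is entire in $z$ and is the required Poisson law for $z\ge0$. For $|z|\le R$,
$$\|\tilde P_z-\tilde P_0\|\le e^{2R/d}-1\le4R/d.$$

Now write $Q_z=A_z+B_z$, where
$$A_z=Q_0+(1-R^{-1})(P_z-P_0),\qquad B_z=R^{-1}(\tilde P_z-\tilde P_0).$$
The measure $P_z-P_0$ has total mass zero. So (11) and the Cauchy–Schwarz inequality give $\|A_z^{\otimes l}\|\le(1+4e^2/d)^{l/2}$ for every $l$. Expanding the tensor power,
$$\|Q_z^{\otimes d}\|\le\Big(\sqrt{1+4e^2/d}+4/d\Big)^d\le e^{19},\qquad|z|\le R.$$

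*Step 4: matching moments.* By Cauchy's estimate, the $l$-th Taylor coefficient of $z\mapsto Q_z^{\otimes d}$ has norm at most $e^{19}R^{-l}$. Integration against $\pi_0-\pi_1$ removes the terms with $l<M$. Hence, for large $n$,
$$\Big\|\int Q_z^{\otimes d}\,(\pi_0-\pi_1)(dz)\Big\|\le e^{19}\sum_{l\ge M}\Big(\frac{M\rho}R\Big)^l\le2e^{19}M^Md^{-5}.$$
This bound is uniform in the other marks. Change the laws of the relevant marks from $\pi_0$ to $\pi_1$ one at a time, and then average over the positions. By Step 1, the total cost is $O(1/d)$. Adding the excluded events gives a distance of at most $1/4+o(1)$. ∎

Both applications use the event $\mathcal G$ that every day has at least $\Lambda/6$ storms with $u\le y_0-1$. The Poisson Chernoff bound gives $\mathbb P(\mathcal G^c)\le ne^{-\Lambda/(8e)}=o(1)$. On $\mathcal G$,
$$h_i(y)\ge p\Lambda/6\ge p\qquad\text{for all }i\text{ and }y\ge y_0.\tag{12}$$

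## Appendix C Incompleteness of every estimator

We use Le Cam's argument for two mixtures (Tsybakov, 2009, Chapter 2). Suppose that two mixtures of sample laws from $\mathcal P(k,K)$, with coefficients $\theta_0<\theta_1$, are at total variation distance at most $1/2$. The two losses of any estimate sum to at least $1-\theta_0/\theta_1$. Therefore
$$\mathcal R(n,k,d,K)\ge\tfrac14(1-\theta_0/\theta_1).\tag{13}$$

### Proof of Theorem 2

The upper bound follows from Theorem 1, since $\ln(nd)\le2\ln d$. We prove the lower bound for each term of $r_*$ separately.

*Step 1: the term $\ln d/k$.* Each day, let $\Gamma_1<\Gamma_2<\dots$ be a unit rate Poisson process on $(0,\infty)$. Site $j$ keeps each point independently with probability $q_j$, and $W^{(j)}$ is the first point it keeps. Then $-\mathbf W$ has an extreme value copula with $L(\mathbf x)=\mathbb E\max_jB_jx^{(j)}/q_j$, where the $B_j$ are independent Bernoulli$(q_j)$ variables.

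Under the first hypothesis, every $q_j$ equals $q=3/4$. Under the second, one uniformly chosen site has $q_j=q-a$, where $a^2=\min\{1/64,\ \ln d/(52k)\}$. Then
$$\theta_1=1+\frac{(1-q+a)(1-4^{1-d})}q\le\frac32,\qquad\theta_1-\theta_0=\frac aq(1-4^{1-d})\ge a.$$
Replace each $W^{(j)}>2k/n$ by $2k/n$ plus an independent uniform variable on $[0,1]$. The margins stay continuous, and (1) still holds because $q_j\ge1/2$.

Reveal the Poisson processes. The sites are then independent, and the index of the first kept point is geometric. The $\chi^2$ divergence between the two geometric laws is
$$\frac{a^2}{q\{1-q-(1-q+a)^2\}}\le13a^2.$$
A day with $\Gamma_1>2k/n$ carries no information, and the opposite event has probability at most $2k/n$. So the $\chi^2$ divergence of the second hypothesis from the first is at most
$$\frac{(1+26a^2k/n)^n-1}d\le\frac{\sqrt d-1}d\le\frac14.$$
By (13), $\mathcal R\ge c\,(1\wedge\sqrt{\ln d/k})$ for a universal $c>0$. For $k=n$ the replacement can be omitted, since $(1+13a^2)^n\le\sqrt d$. Both copulas are then extreme value copulas.

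*Step 2: construction for the second term.* Replacing $K$ by $K\wedge(n\ln n/\ln d)$ does not change $1\wedge\{K\ln d/(n\ln n)\}$. If this value is below $12$, or if $n$ is below a constant depending on $\gamma$, Step 1 already gives the result. We may therefore assume that $n$ is large and $12\le K\le n\ln n/\ln d$.

For a constant $c_0\le1/36$ chosen below, put
$$\varepsilon^2=c_0\frac{K\ln d}{n\ln n},\qquad p=\frac{12}K,\qquad\psi=\varepsilon^{-1}\mathbb 1_{[-2\varepsilon,-\varepsilon]}.$$
Let $\pi_0$ and $\pi_1$ be the Binomial$(M,1/2)$ law conditioned to be even and odd, respectively. Then
$$\mathbb E_{\pi_0}w^\xi-\mathbb E_{\pi_1}w^\xi=2^{1-M}(1-w)^M,\tag{14}$$
so their moments agree up to order $M-1$.

Use subscripts $0$ and $1$ for the quantities in (6). We have $I_0,I_1\le e^{2\varepsilon}\le2$ and $J_0,J_1\ge2/K$, so both coefficients are at most $K$. By (14), keeping only $v\in[-\varepsilon,0]$,
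$$I_1-I_0=2^{1-M}\int e^{-v-dp\bar\kappa(v)}\big(1-e^{-\bar\psi(v)}\big)^M dv\ge2\cdot4^{-M}\varepsilon.$$
The same identity gives $0\le J_1-J_0\le d^{-M}$. Since $Kd^{-M}=o(\varepsilon)$,
$$\theta_1/\theta_0\ge(1+4^{-M}\varepsilon)(1-Kd^{-M})\ge1+4^{-M}\varepsilon/2.\tag{15}$$

*Step 3: the conditions of Lemma 3.* Let $\tau(y)-y$ equal $3\varepsilon$ for $y\le y_0$, decrease linearly on $[y_0,y_0+1]$, and vanish afterwards. Then $1/2\le1-3\varepsilon\le\tau'\le1$.

Take $y$ in the support of $\psi(\cdot-u_{i,s})$. If $y\le y_0$, then $\tau(y)-u_{i,s}\ge\varepsilon$, so $\tilde h_i(y)\ge p\varepsilon^{1+\gamma}$. If $y>y_0$, then $\tilde h_i(y)\ge p/2$ on $\mathcal G$, by (12). As $\varepsilon^2\ge c_0K/n$, on $\mathcal G$ the integral in (9) is at most
$$\frac2{p\varepsilon^{2+\gamma}}\le(n/c_0)^{1+\gamma/2}=O(d^{1-\gamma/4}).$$
This is below $d/R^5=d^{1-\gamma/5}$ for large $n$.

For (8), the integrand vanishes above $y_0+1$. Fix $y\le y_0+1$ and put $x=\tau(y)-u$. If $x\le0$, then $\kappa(y-u)=\kappa(x)=0$. If $x>0$, then $0\le\kappa(x)-\kappa(y-u)\le6\varepsilon(x\wedge1)^\gamma$, and hence
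$$\frac{\{\kappa(y-u)-\tau'(y)\kappa(x)\}^2}{\tau'(y)\kappa(x)}\le180\,\varepsilon^2(x\wedge1)^{\gamma-1}.$$
The Cauchy–Schwarz inequality over the storms, followed by Campbell's formula, gives
$$\mathbb E\,\frac{(h_i-\tilde h_i)^2}{\tilde h_i}(y)\le180\,p\varepsilon^2e^{\tau(y)}\int_0^\infty e^{-x}(x\wedge1)^{\gamma-1}dx\le\frac{Cp\varepsilon^2e^y}\gamma.$$
The left side of (8) thus has expectation at most $Cnp\varepsilon^2\Lambda/\gamma\le C'c_0\ln d/\gamma$, with $C,C'$ universal. The right side equals $\gamma\ln d/100$. For $c_0$ small enough, depending only on $\gamma$, Markov's inequality shows that (8) fails with probability at most $1/5$.

Lemma 3 therefore applies. By (13) and (15), $\mathcal R$ is at least a constant, depending on $\gamma$, times $\varepsilon$. Both copulas are extreme value copulas, so they are admissible for every $k$. Together with Step 1, this proves the theorem. ∎

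### Proof of Theorem 3

*Step 1: construction.* For a small constant $c_1$ chosen below, put
$$p=1\wedge\frac{c_1\ln d}{n\ln n},\qquad\psi=\mathbb 1_{[-1-\ln\rho,\,-\ln\rho]}.$$
Then $p\ge c_1/n\ge1/d$ for large $n$.

By Lagrange interpolation, every polynomial $\varphi$ of degree below $M$ satisfies
$$\varphi(1)=\sum_{l=0}^{M-1}w_l\,\varphi(l\rho),\qquad w_l=\prod_{0\le l'<M,\ l'\ne l}\frac{1/\rho-l'}{l-l'}.$$
Here $w_0>0$, and $\sum_{l\ge1}|w_l|\le C_M/\rho$ because of the factor $l'=0$. The signed measure $\delta_1-\sum_lw_l\delta_{l\rho}$ has positive and negative parts of the same mass, which is at least one. Normalise them to obtain $\pi_1$ and $\pi_0$, respectively. Their moments agree up to order $M-1$, and
$$\pi_1\{\xi\ge1\}=1,\qquad\pi_0\{\xi>0\}\le C_M/\rho.$$

By (6), $I_0\le1+eC_M$ and $I_1\ge(1-e^{-1})\rho$. By (7), both $J_0$ and $J_1$ lie in $[p/6,2p]$ for large $n$. Hence $\theta_0\le6(1+eC_M)/p$. Moreover $\theta_1/\theta_0$ is at least a constant times $\rho=d^{\gamma/50}$, which exceeds $d^{\gamma/60}$ for large $n$.

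*Step 2: the conditions of Lemma 3.* Define
$$\tau(y)=y_0+\frac1{y_0+2-y}\qquad\text{for }-2\ln d\le y\le y_0+1,$$
and extend $\tau$ continuously with slope one on both sides. Let $\mathcal G'$ be the event that $\mathcal G$ holds and no storm has $u<-2\ln d+1+\ln\rho$. Then $\mathbb P(\mathcal G')\ge\mathbb P(\mathcal G)-en\rho d^{-2}=1-o(1)$.

On $\mathcal G'$, every $h_i$ and every $\psi(\cdot-u_{i,s})$ vanishes below $-2\ln d$. By (12),
$$\tilde h_i(y)\ge\frac{p\Lambda}{6(y_0+2-y)^2}\quad\text{on }[-2\ln d,\ y_0+1],$$
and $\tilde h_i=h_i\ge p$ above this interval. So the integral in (9) is $O(n\ln^2d)$, which is below $d^{1-\gamma/5}$ for large $n$.

Since $(h-\tilde h)^2/\tilde h\le h^2/\tilde h+\tilde h$, on $\mathcal G'$ the left side of (8) is at most
$$\sum_{i=1}^n\int_{-\infty}^{y_0+1}\Big\{\frac{6(y_0+2-y)^2}{p\Lambda}\,h_i(y)^2+h_i(y)\Big\}\,dy.$$
Here we used that $\tilde h_i$ and $h_i$ have the same integral over this half-line. We have $\mathbb Eh_i(y)\le pe^y$ and $\mathbb Eh_i(y)^2\le p^2(e^{2y}+e^y)$. The sum therefore has expectation at most $Cnp\Lambda\le C'c_1\ln d$. For $c_1$ small enough, depending only on $\gamma$, it exceeds $\gamma\ln d/100$ with probability at most $1/5$.

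Lemma 3 applies, so the two mixtures over the margins are at total variation distance at most $1/2$. The two averaged error probabilities of any test then sum to at least $1/2$, and so do the maximal ones. ∎
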